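# REDUNDANT TIGHT FRAMES CONCENTRATE BETTER THAN ANY ORTHONORMAL BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft-thresholding in a tight frame concentrates Gaussian classes around their means, if these means have sparse frame coefficients. We ask whether redundancy is needed, or whether an orthonormal basis adapted to the classes can always do as well. We prove that it cannot. We construct a tight frame of $\mathbb R^d$ with redundancy $1+O(1/\log d)$, and class means having three non-zero frame coefficients. In every orthonormal basis, their average $\ell^q$ norm grows like a power of $d$, for every $q<2$. No basis therefore retains a power-law decay of coefficients, however slow. With more redundancy, a frame can improve on the best basis by a factor of order $d/\log^2 d$, which is optimal up to the logarithms. In the other direction, if the frame coefficients are bounded in $\ell^1$, then some basis always reaches a logarithmic rate which does not depend on the dimension.

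## 1 INTRODUCTION

Tight frame contractions were introduced in *Tight Frame Contractions in Deep Networks* (Anonymous, 2020; published as Zarka et al., 2021) to explain how a network layer reduces within-class variability. Such a layer computes $F^T\rho F$, where $\rho$ is a pointwise contraction and $F\in\mathbb R^{p\times d}$ satisfies $F^TF=\mathrm{Id}$. For Gaussian mixtures of variance $\sigma^2$, their concentration theorem assumes that the sorted coefficients of the centroids decay like $k^{-s}$ with $s>1/2$. It bounds the residual noise and the displacement of class means by a power of $\sigma$ times $\log d$. The theorem is proved for $p=d$, whereas the networks use $p>d$. Since $F$ is learned, this raises a question. Can a redundant layer concentrate a mixture that no square layer can concentrate as well?

Redundant frames often denoise better than the bases from which they are built (Coifman & Donoho, 1995; Haltmeier & Munk, 2014). Their use is commonly motivated by the possible absence of a sparsifying basis (Candès et al., 2011). However, we know of no result that separates a frame from *all* orthonormal bases in approximation rate or thresholding risk. Lower bounds valid in all bases are usually obtained by embedding a hypercube in the signal class (Kashin, 1985; Donoho, 1993), so they measure the size of the class rather than the cost of orthogonality. The Balian-Low theorem forbids well-localized orthonormal Gabor systems, but Wilson bases circumvent it with vectors having two frequency peaks (Daubechies et al., 1991). A separation must thus allow basis vectors that are not localized.

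The closest results concern factor width (Boman et al., 2005). Johnston et al. (2024) show that writing a $d\times d$ matrix as a sum of terms $bb^T$, where each $b$ has two non-zero entries, may require $d(d-1)/2$ terms. This is a statement on exact zeros, at a fixed sparsity. Thresholding requires a bound that survives small errors and a large loss of sparsity.

The main contributions of this paper are:

- An explicit tight frame, whose redundancy tends to 1, with 3-sparse class means that have no dimension-free power-law decay in any orthonormal basis. Its concentration error is smaller than that of any basis by a power of $d$.
- Bounds on what redundancy can bring. The largest gain over the best basis is of order $d$, up to logarithms. If frame coefficients are bounded in $\ell^1$, then a basis always achieves a dimension-free logarithmic rate.

Section 2 constructs the frame and states the separation. Section 3 studies its limits. Proofs are in the appendices. We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant. Operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$. Exponents are not optimized.

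## 2 CONCENTRATION IN FRAMES AND IN BASES

### 2.1 Concentration Errors

We consider equiprobable classes $x_c\sim\mathcal N(\mu_c,\sigma^2\mathrm{Id})$ in $\mathbb R^d$. The means are said to be *symmetric* if they come in pairs of opposite sign. Let $\overline\mu_c$ and $\overline\Sigma_W$ be the class means and the within-class covariance after applying an operator $\Phi$. Concentration must reduce this covariance without moving the means, so we measure

$$\mathcal E(\Phi)=\mathrm{Tr}(\overline\Sigma_W)+\mathrm{Ave}_c\|\overline\mu_c-\mu_c\|^2=\mathrm{Ave}_c\,\mathbb E\|\Phi(x_c)-\mu_c\|^2 .$$

The identity has error $\sigma^2d$. The sparsity of the means in a tight frame $U$ with rows $u_j$ is measured by the ideal risk of Donoho & Johnstone (1994):

$$r_U(\sigma)=\mathrm{Ave}_c\sum_j\min\big(\langle\mu_c,u_j\rangle^2,\sigma^2\big).$$

The ratio $r_U(\sigma)/\sigma^2$ is non-increasing in $\sigma$, and for $0<q<2$,

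$$r_U(\sigma)\le\sigma^{2-q}\,\mathrm{Ave}_c\|U\mu_c\|_q^q. \tag{1}$$

We write $\rho_\lambda(a)=\mathrm{sign}(a)\max(|a|-\lambda,0)$ for the soft-thresholding. The following proposition gathers standard estimates, proved in Appendix A.

**Proposition 2.1.** *If $F$ is a tight frame of $p$ vectors of norm at most $\nu$, and $\lambda=\nu\sigma\sqrt{2\log p}$, then*

$$\mathcal E(F^T\rho_\lambda F)\le\nu^2\sigma^2+r_F\big(\nu\sigma\sqrt{1+2\log p}\big). \tag{2}$$

*If the means are symmetric and $U$ is an orthonormal basis, then for any pointwise contraction $\rho$, which may differ from one coordinate to another,*

$$\mathcal E(U^T\rho\,U)\ge r_U(\sigma)/30. \tag{3}$$

The bound (3) covers soft-thresholdings, moduli and ReLUs, with arbitrary biases.

### 2.2 A Cycle of Wavelet Packet Bases

**Frame and class means.** Let $J$ be even, $n=2^J$, $L=2J$ and $\mathcal H=(\mathbb R^2)^{\otimes J}$. We call $Z$ the canonical basis of $\mathbb R^2$ and $X$ the Haar basis $(1,\pm1)/\sqrt2$. For $0\le t\le J$, define the product bases

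$$\mathcal B_t=X^{\otimes t}\otimes Z^{\otimes(J-t)},\qquad \mathcal B_{J+t}=Z^{\otimes t}\otimes X^{\otimes(J-t)}.$$

The first ones are the Walsh wavelet packet bases (Coifman & Wickerhauser, 1992). Since $\mathcal B_L=\mathcal B_0$, the index $t$ is defined modulo $L$. If $|s-t|$ is the cyclic distance, then $\mathcal B_s$ and $\mathcal B_t$ differ in $|s-t|$ factors, so

$$|\langle w,w'\rangle|\le2^{-|s-t|/2}\quad\text{for } w\in\mathcal B_s,\ w'\in\mathcal B_t. \tag{4}$$

Let $\delta_t\otimes w\in\mathcal H^L$ be the sequence equal to $w$ at position $t$ and to zero elsewhere. We identify $\mathcal H^L$ with $\mathbb R^p$, $p=Ln$, through the orthonormal basis $\{\delta_t\otimes w: w\in\mathcal B_t\}$. The signal space is

$$V=\Big\{u\in\mathcal H^L:\sum_tu_t=0\Big\},\qquad d=\dim V=p-n.$$

Let $P$ be the orthogonal projection on $V$. The vectors $P(\delta_t\otimes w)$ have norm $\sqrt{d/p}$ and form a tight frame of $V$. Its operator $F$ is the inclusion of $V$ in $\mathbb R^p$, and its redundancy is $L/(L-1)$, with $L$ of order $\log d$. The $2p$ class means are

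$$\pm\mu_{t,w}=\pm2^{-1/2}(\delta_t-\delta_{t+1})\otimes w,\qquad w\in\mathcal B_t. \tag{5}$$

They have unit norm and mutual distances above 1. Each has three non-zero frame coefficients, because $w$ is a combination of two vectors of $\mathcal B_{t+1}$. Encoding the steps of a fast transform by such differences is the idea of the Feynman-Kitaev clock (Kitaev et al., 2002).

**Theorem 2.2.** *For the means (5) and any $\sigma>0$, a frame soft-thresholding satisfies*

$$\mathcal E(F^T\rho_\lambda F)\le\sigma^2(4+6\log p).$$

*If $J$ is large enough, then for any orthonormal basis $U$ of $V$, and more generally any tight frame with at most $d+n/2$ vectors,*

$$\mathrm{Ave}_c\|U\mu_c\|_q^q\gtrsim\frac{d^{(2-q)^2/1500}}{\log^5d}\quad\text{for all }0<q<2, \tag{6}$$

$$r_U(\sigma)\gtrsim\frac{\sigma^{8/5}}{\log^4d}\quad\text{for all }d^{-1/150}\le\sigma\le1. \tag{7}$$

Suppose that the sorted coefficients of all $U\mu_c$ are bounded by $Mk^{-s}$ for some $s>1/2$. Applying (6) with $1/s<q<2$ shows that $M$ grows like a power of $d$. The decay bound used by the concentration theorem thus holds in $F$ for every $s$, and in no basis for any $s>1/2$.

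By (3) and (7), at $\sigma=d^{-1/150}$ the frame improves on every orthonormal contraction by a factor at least $d^{1/375-o(1)}$. This holds even if the basis and the contractions are optimized for this noise level.

Theorem 2.2 is derived in Appendix C from the following inequality between two noise levels, which is proved in Appendix B.

**Theorem 2.3.** *There is an absolute constant $0<\kappa\le1$ such that, for $J$ large enough, any tight frame $U$ of $V$ with at most $d+n/2$ vectors satisfies, for all $\sigma_1,\sigma_2\in[d^{-1/150},1]$,*

$$r_U(\sigma_1)+L^2\sigma_1^{-8}\,r_U(\sigma_2)\ge\kappa L^{-3}. \tag{8}$$

This also excludes rates slower than any power. Suppose that bases satisfy $r_U(\sigma)\le M\exp(-\log^a(1/\sigma))$ for all $\sigma\le1$, with $M$ and $a>0$ independent of $J$. Choosing $\log(1/\sigma_1)=(4\log L)^{1/a}$ and $\sigma_2=d^{-1/150}$ contradicts (8) for large $J$.

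**Mechanism.** The inner products of a basis vector $u$ with the means are, up to a factor, the coefficients of its increments $u_t-u_{t+1}$. We show that if these increments are nearly sparse around the whole cycle, then $u$ is nearly the projection of a sparse vector of $\mathbb R^p$. A good basis therefore satisfies $U\approx SP$, where $S$ has sparse rows and columns. The matrix $\mathrm{Id}-S^TS$ is then sparse, and its compression to $V$ nearly vanishes. An uncertainty principle forces the whole matrix to nearly vanish. This is impossible because $S$ has fewer than $p$ rows. No localization of $u$ in $t$ is assumed.

## 3 LIMITS OF REDUNDANCY

### 3.1 Maximum Gain

For symmetric unit means and $\sigma\le1$, any 1-Lipschitz operator has error at least $\sigma^2/30$ (Appendix A). Since the identity has error $\sigma^2d$, no frame contraction improves on the best basis by more than a factor $30d$. The next theorem nearly reaches this factor.

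**Theorem 3.1.** *For $d$ large enough, there exist a tight frame $F$ of $d(d-1)/2$ vectors and $2d$ symmetric unit means in $\mathbb R^d$ with the following property. For any $\sigma\le1/d$ there is a threshold $\lambda$ such that*

$$\mathcal E(F^T\rho_\lambda F)\lesssim\sigma^2\log d,\qquad\text{whereas}\qquad\mathcal E(U^T\rho\,U)\gtrsim\frac{\sigma^2d}{\log d}$$

*for every orthonormal basis $U$ and every pointwise contraction $\rho$.*

The proof is in Appendix D. It uses dense matrices of factor width two, as in Johnston et al. (2024), and a covering argument to handle approximation errors. Each mean activates $d-1$ frame vectors, but each of these vectors carries a noise variance of only $O(\sigma^2/d)$.

### 3.2 Logarithmic Rates in Orthonormal Bases

Power laws are lost in a basis, but a dimension-free rate survives. The $\ell^1$ hypothesis below holds if frame coefficients decay like $k^{-s}$ with $s>1$.

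**Theorem 3.2.** *Let $F$ be any tight frame $\{f_m\}_{m\le p}$ of $\mathbb R^d$, and suppose that $\|F\mu_c\|_1\le M$ for all $c$. For each $\sigma\le M/2$ there is an orthonormal basis $U$ such that*

$$r_U(\sigma)\lesssim\frac{M^2}{\log^{2/5}(M/\sigma)}. \tag{9}$$

*If moreover $\mathrm{Ave}_c|\langle\mu_c,f_m\rangle|\le M/p$ for all $m$, then a single orthonormal basis satisfies*

$$r_U(\sigma)\lesssim\frac{M^2}{\log(M/\sigma)}\quad\text{for all }\sigma\le M/2. \tag{10}$$

The proof is in Appendix E. It selects $d$ frame coordinates by volume sampling (Deshpande et al., 2006), applies a symmetric orthogonalization (Löwdin, 1950), and approximates the result by matrix polynomials, as in Demko et al. (1984).

By (2), for fixed $M$ the concentration error of the best basis tends to zero as soon as $\sigma\sqrt{\log d}$ does. The means (5) satisfy both hypotheses with $M=1+2^{-1/2}$. For this mixture, a fixed basis can thus achieve the dimension-free rate $1/\log(1/\sigma)$, but cannot achieve $\exp(-\log^a(1/\sigma))$ for any $a>0$. The frame achieves $\sigma^2$.

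## 4 CONCLUSION

Redundancy in a tight frame contraction cannot be replaced by learning a better orthonormal basis. A vanishing proportion of additional frame vectors can make a mixture exactly sparse when no basis gives any power-law decay. Larger frames can reduce the concentration error by nearly a factor $d$ relative to the best basis.

Our bounds do not determine the exact worst-case rate in a basis. They come from an argument that loses the factor $L^2\sigma_1^{-8}$ in (8), which bounds the squared operator norm of a thresholded matrix. Removing this factor would give a logarithmic lower bound. The results also concern a single layer that preserves class means. They do not bound cascades of square layers, nor Fisher ratios obtained by moving the means.

## A PROOF OF PROPOSITION 2.1

Let $z\sim\mathcal N(0,1)$ and $e(a)=\mathbb E(\rho_\lambda(a+\tau z)-a)^2$. Donoho & Johnstone (1994, proof of Theorem 1) show that $e(a)\le\min(e(0)+a^2,\ \tau^2+\lambda^2)$. A change of variable gives $e(0)\le\tau^2\exp(-\lambda^2/2\tau^2)$. Moreover,

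$$\|F^T\rho_\lambda Fx-\mu\|\le\|\rho_\lambda Fx-F\mu\|.$$

Summing over the $p$ coefficients, with $\tau=\sigma\|f_m\|\le\nu\sigma$, proves (2).

For (3), we separate coordinates and pair opposite means. It is enough to prove, for $a\ge0$, that

$$\ell=\tfrac12\mathbb E(\rho(a+\sigma z)-a)^2+\tfrac12\mathbb E(\rho(-a-\sigma z)+a)^2\ge\min(a^2,\sigma^2)/30. \tag{11}$$

If $a\le\sigma$, we bound both Gaussian densities below by their minimum and use $(\rho-a)^2+(\rho+a)^2\ge2a^2$. This gives $\ell\ge2a^2\,\mathbb P(z>1)\ge0.3\,a^2$.

If $a>\sigma$, let $\rho_o$ be the odd part of $\rho$, so that $|\rho_o(y)|\le|y|$. By convexity $\ell\ge\mathbb E(\rho_o(a+\sigma z)-a)^2$. The integrand is at least $\sigma^2/4$ when $-1\le z\le-1/2$, which has probability above $0.14$. This proves (11).

The bound $\sigma^2/30$ of Section 3.1 follows by conditioning on the noise component $\xi$ orthogonal to $\mu_c$, and applying (11) with $a=1$ to $\rho(y)=\langle\Phi(y\mu_c+\xi),\mu_c\rangle$. ∎

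## B PROOF OF THEOREM 2.3

A vector is *$N$-sparse* if it has at most $N$ non-zero coordinates. If two orthonormal bases have inner products bounded by $\tau$, and $y,y'$ are $N$-sparse in the first and the second basis respectively, then Cauchy-Schwarz gives the uncertainty bound (Donoho & Stark, 1989)

$$|\langle y,y'\rangle|\le N\tau\,\|y\|\,\|y'\|. \tag{12}$$

**Lemma B.1.** *If $y\in\mathbb R^p$ is $N$-sparse with $1\le N\le n^{1/6}/4$, then $\|y-Py\|^2\le\|y\|^2/3$.*

*Proof.* By (4) and (12),

$$L\|y-Py\|^2=\Big\|\sum_ty_t\Big\|^2\le\sum_{s,t}\min(1,N2^{-|s-t|/2})\,\|y_s\|\,\|y_t\|.$$

The row sums of this symmetric kernel are at most $4\log_2N+8\le L/3$. ∎

The next lemma shows that sparse increments have a sparse primitive.

**Lemma B.2.** *Let $u,a\in\mathcal H^L$, where $a$ is $N$-sparse with $1\le N\le n^{1/4}/2$, and set $\eta=\sum_t\|u_t-u_{t+1}-a_t\|$. There exist $v\in\mathcal H$ and vectors $\phi_t$ that are $4N^4$-sparse in $\mathcal B_t$, such that*

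$$\|u_t-v-\phi_t\|\le101\,\eta\quad\text{for all }t.$$

*Proof.* For $0\le t\le t'\le L$, the difference $u_t-u_{t'}$ is within $\eta$ of $\sum_{t\le s<t'}a_s$.

*Two opposite positions.* Write $\mathcal H=\mathcal H'\otimes\mathcal H''$, with $J/2$ factors in each half. On each quarter of the cycle, one half of the vectors of $\mathcal B_t$ has a fixed type. We take the span of these halves over the basis vectors that appear in $a$ on that quarter:

| Positions $t$ | Half of fixed type | Span |
|---|---|---|
| $[0,J/2)$ | second, type $Z$ | $Z''$ |
| $[J/2,J)$ | first, type $X$ | $X'$ |
| $[J,3J/2)$ | second, type $X$ | $X''$ |
| $[3J/2,2J)$ | first, type $Z$ | $Z'$ |

Each span is generated by at most $N$ basis vectors. By (12) with $\tau=n^{-1/4}$, unit vectors of $Z'$ and $X'$ have inner products at most $1/2$ in absolute value. Hence $\mathcal H'=Z'\oplus X'\oplus(Z'+X')^\perp$. The associated oblique projections $\alpha_Z,\alpha_X$ on $Z',X'$ have norm at most 2, and their products in either order vanish. Define $\beta_Z,\beta_X$ on $\mathcal H''$ in the same way, and set

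$$R_1=(\mathrm{Id}-\alpha_X)\otimes(\mathrm{Id}-\beta_Z),\qquad R_2=(\mathrm{Id}-\alpha_Z)\otimes(\mathrm{Id}-\beta_X).$$

These operators have norm at most 9. Moreover $R_1a_t=0$ for $0\le t<J$, and $R_2a_t=0$ for $J\le t<L$. Going along each half of the cycle shows that $z=u_0-u_J$ satisfies $\|R_1z\|\le9\eta$ and $\|R_2z\|\le9\eta$. Expanding the product gives

$$(\mathrm{Id}-R_1)(\mathrm{Id}-R_2)=\alpha_Z\otimes\beta_Z+\alpha_X\otimes\beta_X.$$

Let $\psi_0=(\alpha_Z\otimes\beta_Z)z$ and $\psi_J=-(\alpha_X\otimes\beta_X)z$. They are $N^2$-sparse in $\mathcal B_0$ and $\mathcal B_J$ respectively. With $v=u_0-\psi_0$, we get

$$\|u_J-v-\psi_J\|=\|R_1z+(\mathrm{Id}-R_1)R_2z\|\le99\eta.$$

*Intermediate positions.* For $0\le t\le J$, the vector $u_t-v$ is within $\eta$ of $\psi_0-\sum_{s<t}a_s$, and within $100\eta$ of $\psi_J+\sum_{t\le s<J}a_s$.

The first approximation combines at most $2N^2$ product vectors whose last $J-t$ factors have type $Z$. It is thus fixed by $\mathrm{Id}\otimes\Pi_Z$, where $\Pi_Z$ is the orthogonal projection on at most $2N^2$ vectors of $Z^{\otimes(J-t)}$. The second is similarly fixed by $\Pi_X\otimes\mathrm{Id}$, where $\Pi_X$ projects on at most $2N^2$ vectors of $X^{\otimes t}$.

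Therefore $\phi_t=(\Pi_X\otimes\Pi_Z)(u_t-v)$ is $4N^4$-sparse in $\mathcal B_t$, and is within $101\eta$ of $u_t-v$. For $J\le t\le L$, the same argument applies to $\psi_J-\sum_{J\le s<t}a_s$ and $\psi_0+\sum_{t\le s<L}a_s$, with $X$ and $Z$ exchanged. ∎

We now regard $U$ as a matrix with $p$ columns whose rows belong to $V$, so that $U^TU=P$.

**Lemma B.3.** *Let $d^{-1/150}\le\sigma\le1$, $d^{-1/10}\le\epsilon\le1$ and $\theta=\epsilon\sigma^4/(8L)$. For $J$ larger than an absolute constant, there is a matrix $S$ of the same size as $U$, whose rows and columns are $4\theta^{-2}$-sparse, such that $\|S\|\le4/\theta$ and*

$$\|SP-U\|_F\le\sqrt n\,\Big(430\sqrt{L^3r_U(\sigma)}+2\epsilon\Big).$$

*Proof.* Let $(\Gamma u)_t=u_{t+J}$, and define $S=\rho_\theta\big(U(\mathrm{Id}-\Gamma)\big)$ entrywise in the coordinates of $\mathbb R^p$. The rows and columns of $U(\mathrm{Id}-\Gamma)$ have norm at most 2. Those of $S$ are therefore $4\theta^{-2}$-sparse, with $\ell^1$ norm at most $4/\theta$. The Schur test gives $\|S\|\le4/\theta$.

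Fix a row $u$ of $U$, and let $y$ be the corresponding row of $S$. The sequence $g_t=u_t-u_{t+1}$ has coordinates $\sqrt2\langle u,\mu_{t,w}\rangle$, and $\|g\|\le2$. Let $a$ retain the coordinates of $g$ of amplitude above $\sqrt2\sigma$. It is $N$-sparse with $N=2\sigma^{-2}$, and

$$\sum_{\text{rows}}\|g-a\|^2\le2p\,r_U(\sigma). \tag{13}$$

Lemma B.2 applies, with $\eta\le\sqrt L\,\|g-a\|\le2\sqrt L$. It gives vectors $\phi_t$ of sparsity $N'=64\sigma^{-8}$ such that

$$u_t-u_{t+J}=\phi_t-\phi_{t+J}+e_t,\qquad\|e_t\|\le202\eta.$$

For large $J$ we have $N'n^{-1/2}\le1/2$, so (12) implies $\|\phi_{t+J}\|\le2\|\phi_t-\phi_{t+J}\|\lesssim\sqrt L$. By (4), the coordinates of $\phi_{t+J}$ in $\mathcal B_t$ are thus $O(\sqrt{LN'/n})$. For large $J$ they are below $\theta$, given the ranges of $\sigma$ and $\epsilon$.

In the basis $\mathcal B_t$, the vector $\rho_\theta(\phi_t-\phi_{t+J})$ then vanishes outside the support of $\phi_t$. On this support it differs from $\phi_t$ by at most $2\theta$ per coordinate. Since $\rho_\theta$ is a contraction,

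$$\|y_t-\phi_t\|\le202\eta+2\theta\sqrt{N'}=202\eta+2\epsilon/L.$$

Hence $\|y_t-(u_t-v)\|\le303\eta+2\epsilon/L$. Since $P$ fixes $u$ and cancels constant sequences,

$$\|Py-u\|\le303L\,\|g-a\|+2\epsilon/\sqrt L.$$

Taking the $\ell^2$ norm over the rows, whose number is at most $p=Ln$, and inserting (13) proves the lemma. ∎

*Proof of Theorem 2.3.* Apply Lemma B.3 to $\sigma_1$ with $\epsilon_1=1/20$, and then to $\sigma_2$ with $\epsilon_2=\theta_1/80$, which exceeds $d^{-1/10}$ for large $J$. This gives matrices $S_1,S_2$ with

$$\theta_1=\frac{\sigma_1^4}{160L},\qquad\theta_2=\frac{\theta_1\sigma_2^4}{640L}.$$

Let $Y=\mathrm{Id}-S_1^TS_2$. It is the identity on $\ker S_2$, whose dimension is at least $n/2$, so $\|Y\|_F^2\ge n/2$. Its rows and columns have sparsity

$$1+16\,\theta_1^{-2}\theta_2^{-2}\lesssim L^6d^{24/150},$$

which is below $n^{1/6}/4$ for large $J$. Applying Lemma B.1 to each column and each row gives

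$$\|PYP\|_F^2\ge\|Y\|_F^2-\|(\mathrm{Id}-P)Y\|_F^2-\|Y(\mathrm{Id}-P)\|_F^2\ge\|Y\|_F^2/3\ge n/6.$$

On the other hand, $U^TU=P$ implies

$$PYP=-(S_1P-U)^TU-(S_1P)^T(S_2P-U).$$

We bound this Frobenius norm with Lemma B.3, using $\|U\|\le1$ and $\|S_1P\|\le4/\theta_1$. Dividing by $\sqrt n$ yields

$$\frac1{\sqrt6}\le\frac15+430\,L^{3/2}\Big(\sqrt{r_U(\sigma_1)}+640L\,\sigma_1^{-4}\sqrt{r_U(\sigma_2)}\Big),$$

which implies (8). ∎

## C PROOF OF THEOREM 2.2

The frame bound follows from (2), since $\nu\le1$ and $r_F(\tau)\le3\tau^2$.

To prove (6), let $\alpha=2-q$ and $k=\mathrm{Ave}_c\|U\mu_c\|_q^q\ge1$. Set $h=2kL^3/\kappa$, $\sigma_1=h^{-1/\alpha}$ and $\sigma_2=d^{-1/150}$. If $\sigma_1\le\sigma_2$ then $h\ge d^{\alpha/150}$. Otherwise (1) gives $r_U(\sigma_1)\le\kappa/(2L^3)$ and $r_U(\sigma_2)\le k\sigma_2^\alpha$, so (8) implies $L^2h^{1+8/\alpha}\ge d^{\alpha/150}$. In both cases $(L^2h)^{10/\alpha}\ge d^{\alpha/150}$, which proves (6).

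To prove (7), write $r_U(\sigma)=k\sigma^2$, where $k\ge1$ because the means have unit norm. Set $\sigma_1^2=\kappa/(2kL^3)$. If $\sigma_1\le\sigma$ then $r_U(\sigma)\ge\kappa/(2L^3)$, which implies (7). Otherwise $r_U(\sigma_1)\le k\sigma_1^2=\kappa/(2L^3)$, and (8) with $\sigma_2=\sigma$ gives $k^5\gtrsim\sigma^{-2}L^{-17}$. Hence $r_U(\sigma)\gtrsim\sigma^{8/5}L^{-17/5}$. ∎

## D PROOF OF THEOREM 3.1

Let $p=d(d-1)/2$. Let $\Xi$ be a symmetric $d\times d$ matrix with zero diagonal and other entries $\pm1$, and set $G=\mathrm{Id}+\Xi/(d-1)$. With uniform random signs, $\mathbb E\,\mathrm{Tr}(\Xi^4)\le2d^3$. For large $d$, at least $2^{p-1}$ choices thus satisfy $\|G-\mathrm{Id}\|\le1/2$. We only consider these choices.

Let $A$ have rows $(e_i+\Xi_{ij}e_j)/\sqrt{d-1}$ for $i<j$, so that $A^TA=G$. Then $F=AG^{-1/2}$ is a tight frame whose vectors have squared norm at most $\nu^2=4/(d-1)$. The means $\pm\mu_i=\pm G^{1/2}e_i$ have unit norm, and $F\mu_i=Ae_i$ is $(d-1)$-sparse. The upper bound follows from (2).

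Let $\eta=1/(40\log d)$. We say that $\Xi$ is *compressible* if some orthonormal basis $U$ satisfies $r_U(1/d)\le\eta/d$. In this case $B=UG^{1/2}$ satisfies

$$B^TB=G,\qquad\sum_{i,j}\min(B_{ij}^2,d^{-2})\le\eta.$$

Round its entries towards zero to multiples of $1/d$. The result $\widetilde B$ satisfies $\|B-\widetilde B\|_F^2\le\eta$. It has at most $\eta d^2$ non-zero entries, all in $[-1,1]$. There are at most $(2d^3+1)^{\eta d^2}\le d^{4\eta d^2}$ such matrices.

If $\Xi$ and $\Xi'$ give the same $\widetilde B$, then

$$\|G-G'\|_F^2\le(\|B\|+\|B'\|)^2\,\|B-B'\|_F^2\le24\eta,$$

so they differ on at most $3\eta d^2$ pairs $i<j$. Each $\widetilde B$ thus arises from at most $(p+1)^{3\eta d^2}\le d^{6\eta d^2}$ sign matrices.

The number of compressible matrices is therefore at most $d^{10\eta d^2}=e^{d^2/4}$, which is below $2^{p-1}$ for large $d$. Choose $\Xi$ not compressible. By monotonicity, $r_U(\sigma)\ge\eta d\sigma^2$ for every basis $U$ and all $\sigma\le1/d$. We conclude with (3). ∎

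## E PROOF OF THEOREM 3.2

We write $\|\cdot\|_{1\to1}$ for the largest $\ell^1$ norm of a column. It is submultiplicative.

**Lemma E.1.** *Let $y_c\in\mathbb R^p$ span a space of dimension at most $d$, and suppose that $\Sigma=\mathrm{Ave}_c\,y_cy_c^T$ satisfies $\|\Sigma\|_{1\to1}\le\Lambda$. There is a linear isometry $B$ from this span into $\mathbb R^d$ and, for each integer $R\ge1$, a matrix $B_R$ such that*

$$\|B_R\|_{1\to1}\le81^R,\qquad\mathrm{Ave}_c\|By_c-B_Ry_c\|^2\lesssim\Lambda\sqrt{dp}/R.$$

*Proof.* We may suppose that $\Lambda=1$ and that $\Sigma$ has rank $d$. Write $\Sigma=AA^T$ with $A=Q\Delta$, where $Q\in\mathbb R^{p\times d}$ has orthonormal columns and $\Delta$ is diagonal with entries in $(0,1]$.

*Choice of coordinates.* For a set $\Omega$ of $d$ rows, let $G_\Omega=Q_\Omega^TQ_\Omega$. Draw $\Omega$ with probability $\det G_\Omega$. These probabilities sum to 1 by the Cauchy-Binet formula. We compute an expected characteristic polynomial, as in restricted invertibility (Marcus et al., 2022). The principal minors of order $d-k$ of the projection $QQ^T$ sum to $\binom dk$, so for $\tau>0$,

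$$\mathbb E\det(\mathrm{Id}+\tau G_\Omega^{-1})\le\sum_\Omega\det(\tau\mathrm{Id}+Q_\Omega Q_\Omega^T)=\sum_{k=0}^d\tau^k\binom dk\binom{p-d+k}k\le e^{2\sqrt{\tau dp}}.$$

Apply Markov's inequality at $\tau=4^l/(dp)$ for all integers $l\ge0$. Since $\sum_le^{-2^l}<1$, some $\Omega$ has a log-determinant at most $3\cdot2^l$ for all $l$. For this $\Omega$,

$$\log\det(\mathrm{Id}+R^{-2}G_\Omega^{-1})\le6\sqrt{dp}/R\quad\text{for }R\le\sqrt{dp}. \tag{14}$$

Let $A_\Omega=O|A_\Omega|$ be the polar decomposition, and set $B=OQ^T$. If $R>\sqrt{dp}$ we take $B_R=B$, since $\|B\|_{1\to1}\le\sqrt d$.

*Polynomial approximation.* For $R\le\sqrt{dp}$, define the odd polynomial $g(x)=xh(x^2)$ by

$$g(\sin\omega)=\frac4\pi\sum_{j=0}^{R-1}\frac{\sin(2j+1)\omega}{2j+1}.$$

These Fourier sums of the square wave are uniformly bounded, and Abel summation gives $|1-g(x)|\lesssim1/(Rx)$. Hence $(1-g(x))^2\lesssim(1+R^2x^2)^{-1}$ on $[0,1]$. The coefficients of the Chebyshev polynomial of degree $k$ have $\ell^1$ norm at most $3^k$, so those of $g$ have $\ell^1$ norm at most $9^R$.

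Let $B_R=h(\Sigma_{\Omega\Omega})\,[\Sigma h(\Sigma)]_\Omega$, where the last subscript selects rows. Then $\|B_R\|_{1\to1}\le81^R$. We have $BA=O\Delta$ and $B_RA=O\,g(|A_\Omega|)\,\Delta g(\Delta)$, so

$$O^T(B-B_R)A=\big(\mathrm{Id}-g(|A_\Omega|)\big)\Delta+g(|A_\Omega|)\,\Delta\big(\mathrm{Id}-g(\Delta)\big).$$

The squared Frobenius norm of the second term is $O(d/R^2)$. Since $|A_\Omega|^2=\Delta G_\Omega\Delta$, that of the first term is at most a constant times

$$\mathrm{Tr}\,(\Delta^{-2}+R^2G_\Omega)^{-1}\le\mathrm{Tr}\,(\mathrm{Id}+R^2G_\Omega)^{-1}\le\log\det(\mathrm{Id}+R^{-2}G_\Omega^{-1}).$$

We conclude with (14), because $\mathrm{Ave}_c\|(B-B_R)y_c\|^2=\|(B-B_R)A\|_F^2$. ∎

*Proof of Theorem 3.2.* By scaling, suppose that $M=1$. Let $y_c=F\mu_c$ and $w_m=\mathrm{Ave}_c|\langle\mu_c,f_m\rangle|$. Then $\sum_mw_m\le1$, and column $m$ of $\Sigma$ has $\ell^1$ norm at most $w_m$. For any vectors $b_c$, the inequality $\min(|a|,\sigma)\le|a-b|+\min(|b|,\sigma)$ gives

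$$r_U(\sigma)\le2\,\mathrm{Ave}_c\|U\mu_c-b_c\|^2+2\sigma\,\mathrm{Ave}_c\|b_c\|_1. \tag{15}$$

We take $R=\lceil\log(1/\sigma)/10\rceil$, so that $\sigma81^R\lesssim\sqrt\sigma\lesssim1/R$.

To prove (10), apply Lemma E.1 with $\Lambda=1/p$. The map $BF$ is an isometry on the span of the means, and we extend it to an orthogonal matrix $U$, which does not depend on $\sigma$. Inserting $b_c=B_Ry_c$ in (15) gives $r_U(\sigma)\lesssim1/R$.

To prove (9), let $\gamma=R^{-2/5}$ and divide the frame coordinates into three groups.

- Those with $w_m>1/(\gamma d)$ are left unchanged. Their number $k$ is at most $\gamma d$.
- Those with $w_m<\gamma/d$ are deleted. Their block of $\Sigma$ has norm at most $\gamma/d$ and rank at most $d$, so their total average energy is at most $\gamma$.
- The remaining ones, whose number is at most $d/\gamma$, are mapped into $\mathbb R^d$ by Lemma E.1 with $\Lambda=1/(\gamma d)$. The approximation error in the lemma is $O(\gamma^{-3/2}/R)=O(\gamma)$.

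This defines a linear contraction from the span of the means into $\mathbb R^{d+k}$. Deleting the $k$ output coordinates of lowest average energy removes an energy at most $\gamma$. Extending by zero, we obtain a contraction $K$ of $\mathbb R^d$ with $\mathrm{Ave}_c(\|\mu_c\|^2-\|K\mu_c\|^2)\le2\gamma$.

Let $K=U|K|$ with $U$ orthogonal. Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\mathrm{Ave}_c\|U\mu_c-K\mu_c\|^2\le2\gamma$. Replacing $B$ by $B_R$ in $K\mu_c$ gives vectors $b_c$ with $\|b_c\|_1\le81^R$ and $\mathrm{Ave}_c\|K\mu_c-b_c\|^2\lesssim\gamma$. By (15), $r_U(\sigma)\lesssim\gamma$, which proves (9). ∎
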